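# AdamW Scaling Laws for Every Stability Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis derives scaling rules for `AdamW` from a last-iterate bound under the μ-Kurdyka–Łojasiewicz (μ-KŁ) condition. It requires stochastic gradients bounded by $G$, and its token budget exceeds that of `SGD` by the factor $(1+G/\nu)^{5/2}$, where $\nu$ is the stability constant. We prove a guarantee that needs no gradient bound and holds for every $\nu\ge0$. At accuracy $\varepsilon$ in dimension $d$, the factor becomes $\chi_\varepsilon^{3/2}$ up to logarithms, where $\chi_\varepsilon=\min\{d,1+\mu\varepsilon/\nu\}$. The iterates need not stay in the region where μ-KŁ holds. Under two restrictions on the tuning, both met by the earlier prescription, we prove matching lower bounds on the number of steps for all $\nu$ and on the token budget for $\nu\le\mu\varepsilon$. The exponent $3/2$ is therefore sharp, and it rises to $2$ if momentum is held constant. The resulting scaling law has three phases, of which the known rule is the last.

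## 1 Introduction

We study how many tokens `AdamW` needs to minimize a loss $f:\mathbb R^d\to\mathbb R$. A budget of $T$ tokens with batch size $B$ allows $K=T/B$ steps, and the target is $\mathbb E[f(x_K)-f^\star]\le\varepsilon$.

Anonymous (2026, Theorem 2) consider $L$-smooth losses with $\|\nabla f\|\ge\mu(f-f^\star)$ and gradient variance $\sigma^2=\sigma_\star^2/B$. If every stochastic partial derivative is at most $G$ in magnitude, they show that it suffices to take

$$K\cong\Big(1+\frac G\nu\Big)^{3/2}\frac{L+\mu^2}{\mu^2\varepsilon}+\Big(1+\frac G\nu\Big)^{5/2}\frac{(L+\mu^2)\sigma^2}{\mu^4\varepsilon^3}.\tag{1}$$

This gives their batch–sequence–token (BST) rule: $B\propto T^{2/3}$, with constant learning rate and momentum.

The prefactors matter. For $G=1$ and the default $\nu=10^{-8}$, the second is about $10^{20}$, and at $\nu=0$ the bound is void. We determine what should replace them. Our contributions are the following.

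1. **Convergence analysis.** We replace the prefactors by $\chi$ and $\chi^{3/2}$, for an explicit $\chi\le1+G/\nu$ that stays finite when $G=\infty$ or $\nu=0$ (Theorem 1). At a logarithmic cost, μ-KŁ is needed only on a sublevel set, which the iterates may leave.
2. **Lower bounds.** We construct instances that limit the learning rate, the number of steps and the batch size of `AdamW` itself. They show that both exponents are sharp (Theorem 2).
3. **Scaling rules.** We recover the BST rule when $\nu\ge\mu\varepsilon$. When $\nu$ is negligible, the learning rate must decay as $T^{-1/3}$, and the best momentum parameters scale as $d^{-1/2}$ (Table 1).

## 2 Related Works

**Gradient Domination and Lower Bounds.** `SGD` attains the rate $L/(\mu^2\varepsilon)+L\sigma^2/(\mu^4\varepsilon^3)$ if its trajectory remains in the μ-KŁ region (Fatkhullin et al., 2022). Masiha et al. (2026) and Anonymous (2026) prove lower bounds of this order. These apply to whole classes of algorithms, so they cannot detect costs specific to `AdamW`. The BST rule is due to Islamov et al. (2026), who derived it for conditional gradient methods.

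**Convergence of Adam.** He et al. (2023) obtain last-iterate rates under the Polyak–Łojasiewicz condition. Vaswani et al. (2026) treat more general gradient domination with exact gradients. Li et al. (2025) bound the average gradient norm of `AdamW` without bounded gradients, but tune $\nu$ to the noise level. Our Lyapunov function contains the kinetic energy used for the Adam differential equation by Barakat & Bianchi (2021). We control weight decay by adapting the dyadic path-length argument of Anonymous (2026, Lemma 7).

**Algorithm-Specific Lower Bounds.** Fitting a smooth function to a prescribed trajectory is a known technique (Drori & Shamir, 2020). Reddi et al. (2018) showed that rare large gradients can drive Adam uphill. Kim & Fan (2026) compose a Huber function with an affine form and let an uphill coordinate cancel the progress of the others. Our batch-size instance has the same structure. These works concern stationarity or regret.

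## 3 Problem Formulation, Notation, and Assumptions

**Notation.** The norm $\|\cdot\|$ is Euclidean, and superscripts index coordinates. Let $F=f-f^\star$ and $\Delta_0=F(x_0)\le\Delta$, with $\Delta$ known. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\cong$ also hides logarithms.

We use the algorithm and momentum range of Anonymous (2026). Starting from $m_{-1}=v_{-1}=0$,

$$m_k=(1-\alpha)m_{k-1}+\alpha g_k,\qquad v_k=(1-\beta)v_{k-1}+\beta\, g_k\odot g_k,$$

$$u_k=\frac{m_k}{\sqrt{v_k}+\nu},\qquad x_{k+1}=(1-\eta\lambda)x_k-\eta u_k .$$

Throughout, $0<\alpha/4\le\beta\le\alpha\le1$ and $0/0:=0$. This range includes $(\beta_1,\beta_2)=(0.9,0.95)$.

**Assumption 1.** *$f$ is $L$-smooth on $\mathbb R^d$, and $f^\star=\inf f>-\infty$.*

**Assumption 2.** *The inequality $\|\nabla f(x)\|\ge\mu F(x)$ holds either (a) at every iterate, or (b) at every $x$ with $F(x)\le2\Delta_0$.*

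**Assumption 3.** *Given the past, $\xi_k=g_k-\nabla f(x_k)$ has mean zero and second moment at most $\sigma^2=\sigma_\star^2/B$.*

The hypotheses of Anonymous (2026) imply version (a). Version (b) is a condition on $f$ and $x_0$ alone. We let $G\in(0,\infty]$ be any almost sure bound on all $\|g_k\|_\infty$. The choice $G=\infty$ is always allowed.

### 3.1 Main Challenges of Our Approach

**Small denominators.** When $\nu=0$, the preconditioner is unbounded. We show that `AdamW` satisfies the energy inequality associated with a larger constant $\bar\nu$, with an error of order $\eta d(\bar\nu-\nu)$ per step (Lemma 1). We match this error to the progress per step at the target accuracy, which is of order $\eta P$, by setting

$$D=\nu+\min\{G,\sigma+\mu\varepsilon\},\qquad P=\frac{\mu^2\varepsilon^2}{D},\qquad\bar\nu=\nu+\frac Pd,\qquad\chi=\frac D{\bar\nu}.\tag{2}$$

**Momentum lag.** Treating $m_k-\nabla f(x_k)$ as an error in the update direction charges its square at rate $1/\bar\nu$. The energy inequality lets us charge it at rate $1/D$. This permits a learning rate up to $\sqrt\chi$ times larger and yields the exponent $3/2$.

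## 4 Convergence Analysis and BST Scaling Rule

Define $D(t)=\nu+\min\{G,\sigma+\mu t\}$ and

$$J=1+\lceil\log_2(\Delta/\varepsilon)\rceil,\qquad\Lambda=\sum_{j=0}^{J-1}\frac{D(2^j\varepsilon)}{2^jD}\in[1,J].$$

**Theorem 1** (Simplified)**.** *Let Assumptions 1–3 hold, $\nu\ge0$ and $0<\varepsilon\le\Delta_0$. Run `AdamW` with*

$$\alpha=\min\Big\{1,\frac{\mu^2\varepsilon^2}{\chi\sigma^2}\Big\},\qquad\eta=\frac{\bar\nu\min\{1,\beta\sqrt\chi\}}{100L},\qquad K\asymp\Lambda\Big(\chi\frac{L}{\mu^2\varepsilon}+\chi^{3/2}\frac{L\sigma^2}{\mu^4\varepsilon^3}\Big),$$

*and any weight decay satisfying (6). Then $\mathbb EF(x_K)\lesssim\varepsilon$ under Assumption 2(a), and $\mathbb EF(x_K)\lesssim\Lambda\varepsilon$ under Assumption 2(b).*

Appendix A contains the full statement and proof. Since $\Lambda\chi\le2(1+G/\nu)$, the theorem lowers the exponents in (1) from $(3/2,5/2)$ to $(1,3/2)$ with no logarithmic loss. It also covers the weight decays allowed there (Remark 1).

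The larger gain is that $G$ can be removed. Write

$$\chi_\varepsilon=\min\Big\{d,\,1+\frac{\mu\varepsilon}\nu\Big\},\qquad K_\circ=\frac L{\mu^2\varepsilon},\qquad B_\circ=\frac{\sigma_\star^2}{\mu^2\varepsilon^2}.$$

The product $K_\circ B_\circ$ is the token budget of `SGD`.

**Corollary 1.** *Let Assumptions 1–3 hold, $0<\varepsilon\le\min\{\Delta_0,\sigma_\star/\mu\}$ and $\alpha\in[1/\chi_\varepsilon,1]$. Then `AdamW` attains $\mathbb EF(x_K)\le\varepsilon$ with*

$$K\cong\Big(\chi_\varepsilon+\frac{\sqrt{\chi_\varepsilon}}\alpha\Big)K_\circ,\qquad B\cong\alpha\chi_\varepsilon B_\circ,\qquad T\cong\big(\alpha\chi_\varepsilon^2+\chi_\varepsilon^{3/2}\big)K_\circ B_\circ,\tag{3}$$

$$\eta\cong\frac{\nu+\mu\varepsilon/d}{L}\min\{1,\alpha\sqrt{\chi_\varepsilon}\},\qquad\lambda\cong\frac{\mu\varepsilon}{(\nu+\mu\varepsilon)(\|x_0\|+\sqrt d/\mu)}.$$

The choice $\alpha=\chi_\varepsilon^{-1/2}$ minimizes the orders of both $K$ and $T$. Solving (3) for $\varepsilon$ with this choice gives Table 1. Its last row is the rule of Anonymous (2026).

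Table 1: Scaling rules up to logarithms, for fixed $L,\mu,\sigma_\star,\nu$ and $\|x_0\|=O(\sqrt d)$.

| Phase | $\varepsilon$ | $B$ | $\eta$ | $\alpha,\beta$ | $\lambda$ |
|---|---|---|---|---|---|
| $\nu\le\mu\varepsilon/d$ | $d^{1/2}T^{-1/3}$ | $d^{-1/2}T^{2/3}$ | $d^{-1/2}T^{-1/3}$ | $d^{-1/2}$ | $d^{-1/2}$ |
| $\mu\varepsilon/d\le\nu\le\mu\varepsilon$ | $T^{-2/3}$ | $T$ | Const. | $T^{1/3}$ | $d^{-1/2}$ |
| $\nu\ge\mu\varepsilon$ | $T^{-1/3}$ | $T^{2/3}$ | Const. | Const. | $d^{-1/2}T^{-1/3}$ |

## 5 Lower Bounds under μ-KŁ Condition

Fix $x_0=0$ and the parameters $d,L,\mu,\sigma_\star,\Delta,\nu$. A tuning $(\eta,\alpha,\beta,\lambda,B,K)$ is *$\varepsilon$-accurate* if $\mathbb EF(x_K)\le\varepsilon$ on every instance satisfying Assumptions 1, 2(b) and 3 with $\varepsilon\le\Delta_0\le\Delta$. It is *regular* if

$$\eta\lambda K\le\tfrac14,\qquad\eta\mu^2\varepsilon\le c_0\,\alpha(\nu+\mu\varepsilon),\tag{4}$$

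where $c_0$ is a small absolute constant.

The first condition bounds the total weight decay. For $\nu=0$, the second says that a coordinate moves only a small fraction of the distance $1/\mu$ in $1/\alpha$ steps. When $\varepsilon\le c_0L/\mu^2$, the tunings of Corollary 1 and of Anonymous (2026, Theorem 5) are regular.

**Theorem 2.** *Let $d\ge4$, $\nu\ge0$ and $0<\varepsilon\le\min\{\Delta/6,\,c_0L/\mu^2\}$. Every regular $\varepsilon$-accurate tuning satisfies*

$$\eta\lesssim\frac{\nu+\mu\varepsilon/d}L,\qquad K\gtrsim\Big(\chi_\varepsilon+\frac{\sqrt{\chi_\varepsilon}}\alpha\Big)K_\circ .$$

*If $\nu\le\mu\varepsilon$, it also satisfies*

$$B\gtrsim\frac{\alpha\chi_\varepsilon B_\circ}{\log(2/\alpha)},\qquad T\gtrsim\frac{\alpha\chi_\varepsilon^2+\chi_\varepsilon^{3/2}}{\log(2/\alpha)}K_\circ B_\circ .$$

The proof is in Appendix B. These bounds match (3), up to logarithms, for every $\alpha\in[1/\chi_\varepsilon,1]$. The proof also gives $1/\alpha\le K\le T$, so a smaller $\alpha$ can save at most a logarithm.

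For example, take $\nu=0$ and $\sigma_\star\ge\mu\varepsilon$. The optimal budget over regular tunings is then

$$T\cong d^{3/2}\,\frac{L\sigma_\star^2}{\mu^4\varepsilon^3},$$

and $d^{3/2}$ becomes $d^2$ if momentum is held constant.

For $\nu>\mu\varepsilon$ we prove no new lower bound on the noise term. In that range $\chi_\varepsilon<2$, and (3) has the order of the high-dimensional lower bound that Masiha et al. (2026) prove for a closely related class.

## 6 Conclusion and Future Work

Under μ-KŁ, the worst-case cost of `AdamW` is governed by $\min\{d,1+\mu\varepsilon/\nu\}$ and does not require a gradient bound. Among regular tunings, a constant learning rate can be transferred across budgets only once $\nu\gtrsim\mu\varepsilon/d$.

These are worst-case results in Euclidean geometry, and we have not tested them on language models. Our weight-decay condition is sufficient, but we do not show that it is necessary. Schedules, the range $\beta\ll\alpha$, and lower bounds outside (4) remain open.

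# Appendix

## A Convergence Analysis for AdamW

Let $\vartheta=\min\{1,\mu\varepsilon/\sigma\}$ and $R=\|x_0\|+1800J\sqrt{d+\chi}/\mu$. Throughout this appendix, Assumptions 1–3 hold, $0<\varepsilon\le\Delta_0$, and

$$\alpha\sigma^2\le P\bar\nu=\frac{\mu^2\varepsilon^2}\chi,\qquad\eta\le\frac{\bar\nu\min\{1,\beta\sqrt\chi\}}{100L},\qquad K=\Big\lceil\frac{15\Lambda\varepsilon}{\eta P}\Big\rceil,\tag{5}$$

$$0\le\lambda\le\frac{\mu\varepsilon}{DR},\qquad\lambda\big(\|x_0\|_\infty+2\eta K\big)\le\frac\vartheta8.\tag{6}$$

We first record some consequences. From $\mu^2\Delta_0^2\le\|\nabla f(x_0)\|^2\le\min\{2L\Delta_0,dG^2\}$ we get $\mu^2\Delta_0\le2L$ and $\mu^2\varepsilon^2\le d(D-\nu)^2$. Hence $\bar\nu\le D$ and $\chi\ge1$.

The function $\gamma(t)=\mu^2t/D(t)$ is nondecreasing, and $\eta\le\beta D/(100L)$. For $t\in[\varepsilon,2\Delta_0]$ it follows that

$$\eta\gamma(t)\le\frac\beta{25},\qquad P\le t\gamma(t),\qquad\eta KP\le16\Lambda\varepsilon,\qquad\eta\lambda K\le\frac{16\Lambda}{\mu R}\le\frac1{100\sqrt\chi}.\tag{7}$$

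Jensen's inequality gives $(m_k^i)^2\le\alpha\sum_{j\le k}(1-\alpha)^{k-j}(g_j^i)^2\le4v_k^i$ (cf. Li et al., 2025). Thus $\|u_k\|_\infty\le2$, and $w_k:=\lambda x_k$ satisfies $\|w_k\|_\infty\le\vartheta/8$ for $k\le K$. The iterates are bounded, so all expectations below are finite.

Write $\nabla_k=\nabla f(x_k)$ and $u_{-1}=0$, and define

$$Q_k=\sum_i\Big(\sqrt{v_k^i}+\bar\nu\Big)(u_k^i)^2,\qquad W_k=D\|w_k\|^2,$$

$$Z_0=\|\nabla_0\|,\qquad Z_{k+1}=(1-\beta/2)Z_k+L\|x_{k+1}-x_k\|,$$

$$n_k=\alpha\sum_{j\le k}(1-\alpha)^{k-j}\xi_j,\qquad N_k^2=\beta\sum_{j\le k}(1-\beta)^{k-j}\|\xi_j\|^2,\qquad e_k=Z_k+\|n_k\|.$$

By Assumption 3, $\mathbb E\|n_k\|^2\le\alpha\sigma^2$ and $\mathbb EN_k^2\le\sigma^2$. Our Lyapunov function is

$$\Phi_k=F(x_k)+\eta\Big(\frac{1-\alpha}{2\alpha}+\frac18\Big)Q_{k-1}+\frac{5\eta}{\beta D}Z_k^2 .$$

Since $Z_0^2\le2L\Delta_0$, we have $\Phi_0\le1.1\Delta_0$.

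### A.1 Auxiliary Lemmas

**Lemma 1** (Energy inequality)**.** *Let $\hat u_k=u_k-\sqrt{1-\alpha}\,u_{k-1}$. For every gradient sequence,*

$$\langle g_k,u_k\rangle\ge\frac{Q_k-(1-\alpha)Q_{k-1}}{2\alpha}+\frac{\bar\nu}{8\alpha}\|\hat u_k\|^2-5P .$$

*Proof.* Fix a coordinate and drop its index. Put

$$\tau=\sqrt{1-\alpha},\quad r=\sqrt{v_k}+\nu,\quad r_-=\sqrt{v_{k-1}}+\nu,\quad r'=\tau r_-,\quad u=u_k,\quad u'=\tau u_{k-1}.$$

The momentum update reads $\alpha g_k=ru-r'u'$. Therefore

$$2\alpha g_ku=ru^2-r_-u'^2+(r-r')u^2+(r_--r')u'^2+r'(u-u')^2 .$$

Because $v_k\ge\tau^2v_{k-1}$, both $r-r'$ and $r_--r'$ are at least $(1-\tau)\nu$. Also $r'\ge\tau\nu$. Using $u^2+u'^2\ge(u-u')^2/2$, we obtain

$$2\alpha g_ku\ge ru^2-r_-u'^2+\tfrac\nu2(u-u')^2.\tag{8}$$

We next claim that

$$0\ge u^2-u'^2+\tfrac14(u-u')^2-10\alpha.\tag{9}$$

If $r=0$, then $u=u'=0$ and (9) holds. Otherwise write $u=\rho u'+b$, with $\rho=r'/r\in[0,1]$ and $b=\alpha g_k/r$. We have $r^2-r'^2\ge v_k-\tau^2v_{k-1}\ge\beta g_k^2$, so $b^2\le4\alpha(1-\rho^2)$. Young's inequality then gives $2|\rho u'b|\le\frac12(1-\rho^2)u'^2+8\alpha\rho^2$, and hence

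$$u^2\le u'^2-\tfrac12(1-\rho^2)u'^2+8\alpha .$$

It follows that $(u-u')^2\le2(1-\rho^2)u'^2+8\alpha\le4(u'^2-u^2)+40\alpha$, which is (9).

Add $P/d$ times (9) to (8), sum over coordinates, and divide by $2\alpha$. □

**Lemma 2** (Memory of the buffers)**.** *We have $\|m_k-\nabla_k\|\le e_k$. Moreover, $\sqrt{v_k}\le|m_k|+\zeta_k$ coordinatewise, for some vector $\zeta_k\ge0$ with $\|\zeta_k\|\le2e_k+N_k$.*

*Proof.* The vector $y_k=m_k-\nabla_k-n_k$ satisfies $y_0=-(1-\alpha)\nabla_0$ and $y_k=(1-\alpha)(y_{k-1}+\nabla_{k-1}-\nabla_k)$. By induction $\|y_k\|\le Z_k$, which proves the first claim.

Let $h_k^2=\beta\sum_{j\le k}(1-\beta)^{k-j}\|\nabla_j-\nabla_k\|^2$. Minkowski's inequality gives $h_k\le\sqrt{1-\beta}\,(h_{k-1}+\|\nabla_k-\nabla_{k-1}\|)$, so $h_k\le Z_k$.

Now split $g_j=\nabla_k+(\nabla_j-\nabla_k)+\xi_j$ and apply Minkowski's inequality in each coordinate. This bounds $\sqrt{v_k}$ by $|\nabla_k|$ plus a nonnegative vector of norm at most $h_k+N_k$. Finally use $|\nabla_k|\le|m_k|+|m_k-\nabla_k|$. □

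**Lemma 3** (One-step descent)**.** *Define*

$$\mathcal D_k=Q_k+Q_{k-1}+\frac{e_k^2+Z_k^2}D,\qquad M_k=\sqrt{1-\alpha}\,\langle\xi_k,u_{k-1}\rangle,$$

$$X_k=5P+\frac{2\alpha\|\xi_k\|^2}{\bar\nu}+\frac{3\|n_k\|^2+\vartheta^2N_k^2}D .$$

*Then $\mathbb EX_k\le11P$ and, for $k<K$,*

$$\Phi_{k+1}\le\Phi_k-\frac\eta{10}(\mathcal D_k+Q_k)+\eta\,(11W_k+X_k+M_k).$$

*Proof.* The bound on $\mathbb EX_k$ follows from (5) and $\vartheta\sigma\le\mu\varepsilon$. Since $x_{k+1}-x_k=-\eta(u_k+w_k)$ and $L\eta\le\bar\nu/100$, smoothness gives

$$F(x_{k+1})-F(x_k)\le-\eta\langle\nabla_k,u_k+w_k\rangle+\frac\eta{100}(Q_k+W_k).\tag{10}$$

*The adaptive step.* We have $\langle\xi_k,u_k\rangle\le M_k+\frac{\bar\nu}{8\alpha}\|\hat u_k\|^2+\frac{2\alpha}{\bar\nu}\|\xi_k\|^2$. Together with Lemma 1, this gives

$$-\langle\nabla_k,u_k\rangle+\Big(\frac{1-\alpha}{2\alpha}+\frac18\Big)(Q_k-Q_{k-1})\le-\frac38Q_k-\frac18Q_{k-1}+5P+\frac{2\alpha\|\xi_k\|^2}{\bar\nu}+M_k.\tag{11}$$

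*Weight decay.* Let $S=\sum_i|m_k^iw_k^i|$. By Young's inequality and Lemma 2,

$$S\le\frac{Q_k}{16}+4\sum_i\Big(\sqrt{v_k^i}+\nu\Big)(w_k^i)^2\le\frac{Q_k}{16}+4W_k+\frac\vartheta2\big(S+\|w_k\|\|\zeta_k\|\big).$$

Hence $S\le Q_k/8+8W_k+\|w_k\|(2e_k+\vartheta N_k)$, and

$$-\langle\nabla_k,w_k\rangle\le S+e_k\|w_k\|\le\frac{Q_k}8+10.5\,W_k+\frac{e_k^2+\vartheta^2N_k^2}D.\tag{12}$$

*The lag.* By convexity, $Z_{k+1}^2\le(1-\beta/2)Z_k^2+\frac{4L^2\eta^2}\beta(\|u_k\|^2+\|w_k\|^2)$. Since $L^2\eta^2\le10^{-4}\beta^2\bar\nu D$,

$$\frac5{\beta D}(Z_{k+1}^2-Z_k^2)\le-\frac{5Z_k^2}{2D}+\frac{Q_k+W_k}{500}.\tag{13}$$

Combine (10)–(13), and use $e_k^2\le-0.1e_k^2+2.2(Z_k^2+\|n_k\|^2)$. □

Under Assumption 2(a), let $I_k=1$. Under Assumption 2(b), let $I_k$ be the indicator that $F(x_l)\le2\Delta_0$ for all $l\le k$. In both cases $I_k$ is nonincreasing and determined before $g_k$ is drawn, and μ-KŁ holds at $x_k$ whenever $I_k=1$. Set $\phi_k=\mathbb E[I_k\Phi_k]$.

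**Lemma 4** (Dissipation)**.** *For every $t\in[\varepsilon,2\Delta_0]$, we have $\mathbb E[I_k\mathcal D_k]\ge\gamma(t)(\phi_k-4t)$.*

*Proof.* Let $\theta=\mu t/D(t)$ and $\bar r=\nu+\|\sqrt{v_k}\|_\infty$. Since $\|m_k\|^2\le\bar rQ_k$, we have $Q_k\ge2\theta\|m_k\|-\theta^2\bar r$.

If $D(t)=\nu+G$, then $\bar r\le\hat D:=D(t)$. Otherwise $\theta\le1$, and Lemma 2 gives $\bar r\le\|m_k\|+2e_k+\hat D$ with $\hat D:=\nu+N_k$. In both cases $\mathbb E\hat D\le D(t)$ and

$$Q_k\ge\theta\|\nabla_k\|-3\theta e_k-\theta^2\hat D\ge\theta\|\nabla_k\|-\frac{e_k^2}D-\theta^2\Big(\hat D+\frac94D(t)\Big).$$

When $I_k=1$, we have $\theta\|\nabla_k\|\ge\gamma(t)F(x_k)$. By (7), $Q_{k-1}+Z_k^2/D\ge\gamma(t)(\Phi_k-F(x_k))$. Add these bounds, multiply by $I_k$, take expectations, and use $\theta^2D(t)=t\gamma(t)$. □

### A.2 Proof of the Main Theorem

**Theorem 3** (Full statement of Theorem 1)**.** *Let Assumptions 1–3 and conditions (5)–(6) hold, with $0<\varepsilon\le\Delta_0\le\Delta$. Then $\mathbb EF(x_K)\le700\varepsilon$ under Assumption 2(a), and $\mathbb EF(x_K)\lesssim\Lambda\varepsilon$ under Assumption 2(b).*

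*Proof.* Let $j_0=\lceil\log_2(\Delta_0/\varepsilon)\rceil\le J-1$ and $t_j=\varepsilon\max\{2^{j_0-j},1\}\in[\varepsilon,2\Delta_0]$. Divide time into consecutive epochs $j=0,1,\dots$ of lengths $K_j=\lceil14/(\eta\gamma(t_j))\rceil$, so that $\eta\gamma(t_j)K_j\in[14,15]$.

The definition of $\Lambda$ gives $\sum_{j<j_0}K_j\le K$. By (7), at most $j_0+\lceil16\Lambda/14\rceil\le3J$ epochs meet $[0,K)$.

**Contraction.** We prove by induction that $\mathbb E[I_kW_k]\le P$ for $k\le K$. The case $k=0$ follows from (6). Suppose the bound holds for all $l<k$. Since $\mathbb E[I_lM_l]=0$, Lemma 3 gives

$$\phi_{l+1}\le\phi_l-\frac\eta{10}\mathbb E[I_l(\mathcal D_l+Q_l)]+22\eta P,\qquad l<k.\tag{14}$$

For $l$ in epoch $j$, Lemma 4 and (7) turn this into

$$\phi_{l+1}-224t_j\le\Big(1-\frac{\eta\gamma(t_j)}{10}\Big)(\phi_l-224t_j).$$

Over a full epoch the contraction factor is at most $e^{-1.4}<1/4$. An epoch that starts with $\phi\le700t_j$ therefore keeps this bound and ends with $\phi\le343t_j\le700t_{j+1}$. Since $\phi_0\le700t_0$,

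$$\phi_l\le700t_j\quad\text{for every }l\le k\text{ in epoch }j.\tag{15}$$

**Path length.** Let $\mathcal L_j=\eta\sum_lI_l\|u_l\|$, summed over the indices $l<k$ in epoch $j$. Summing (14) over these indices gives $\eta\sum_l\mathbb E[I_lQ_l]\le10(700+22\cdot15)t_j$. By Cauchy–Schwarz,

$$\mathbb E\mathcal L_j^2\le\frac{15}{\gamma(t_j)}\cdot\frac{10300\,t_j}{\bar\nu}\le\frac{400^2D(t_j)}{\mu^2\bar\nu}.$$

If $\mu t_j<\nu+\sigma$, then $D(t_j)\le2D$, so $(\mathbb E\mathcal L_j^2)^{1/2}\le600\sqrt\chi/\mu$. Otherwise $D(t_j)\le2\mu t_j$, and $\|u_l\|\le2\sqrt d$ gives $\mathcal L_j\le2\sqrt d\,\eta K_j\le60\sqrt d/\mu$.

Now $I_k\|x_k\|\le\|x_0\|+\sum_j\mathcal L_j$, so Minkowski's inequality yields $\mathbb E[I_k\|x_k\|^2]\le R^2$. Hence $\mathbb E[I_kW_k]\le D\lambda^2R^2\le P$, which completes the induction.

Index $K$ lies in an epoch with $t_j=\varepsilon$. Thus (15) gives $\mathbb E[I_KF(x_K)]\le700\varepsilon$, which proves the claim under Assumption 2(a).

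**Paths that leave the sublevel set.** On every path, Cauchy–Schwarz gives $W_l\le2P+2\chi\eta^2\lambda^2K\sum_{j<l}Q_j$. By (7),

$$\sum_{l<k}W_l\le2KP+2\cdot10^{-4}\sum_{l<k}Q_l .$$

Let $\mathcal N=\eta\sum_{l<K}(22P+X_l)$ and $\mathcal M_k=\eta\sum_{l<k}M_l$. Summing Lemma 3, which does not use μ-KŁ along the trajectory, gives

$$\Phi_k+\frac\eta{20}\sum_{l<k}Q_l\le1.1\Delta_0+\mathcal N+\mathcal M_k,\qquad k\le K.\tag{16}$$

We have $\mathbb E\mathcal N\lesssim\Lambda\varepsilon$, and $\mathcal M$ is a martingale. Taking expectations in (16) gives $\eta\sum_{l<K}\mathbb EQ_l\lesssim\Lambda\Delta_0$. By (5),

$$\frac{\eta\sigma^2}{\bar\nu}\le\frac{\sqrt\chi\,\alpha\sigma^2}{100L}\le\frac{\varepsilon^2}{\Delta_0},\qquad\text{so}\qquad\mathbb E\mathcal M_K^2\le\frac{\eta\sigma^2}{\bar\nu}\,\eta\sum_{l<K}\mathbb EQ_l\lesssim\Lambda\varepsilon^2 .$$

By Doob's inequality, $\mathcal E=\mathcal N+\max_{k\le K}|\mathcal M_k|$ satisfies $\mathbb E\mathcal E\lesssim\Lambda\varepsilon$. If $I_K=0$, then (16) forces $\mathcal E\ge0.9\Delta_0$, and hence $F(x_K)\le1.1\Delta_0+\mathcal E\le3\mathcal E$. Therefore $\mathbb EF(x_K)\le700\varepsilon+3\,\mathbb E\mathcal E\lesssim\Lambda\varepsilon$. □

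The largest $\eta$ allowed by (5) gives $K\asymp\Lambda(\chi+\sqrt\chi/\alpha)K_\circ$. Taking also the largest $\alpha$ gives Theorem 1.

**Remark 1.** Under Assumption 2(a) with $G<\infty$, condition (6) may be replaced by $\lambda R\le\mu\varepsilon/(\nu+G)$. To see this, redefine $W_k=(\nu+G)\|w_k\|^2$. Young's inequality gives $S\le Q_k/8+2W_k$ directly, and the rest of the proof is unchanged. With $\Delta=\Delta_0$ we have $J\lesssim\log K$. Up to constants, this range contains that of Anonymous (2026, Theorem 2).

### A.3 Error Floor and BST Scaling Rule

*Proof of Corollary 1.* Take $G=\infty$ and $B=\lceil5\alpha\chi_\varepsilon B_\circ\rceil$. Then $\sigma\le\mu\varepsilon$, so $\nu+\mu\varepsilon\le D\le\nu+2\mu\varepsilon$. The identity

$$\frac1\chi=\frac\nu D+\frac{\mu^2\varepsilon^2}{dD^2}$$

gives $\chi_\varepsilon/2\le\chi\le5\chi_\varepsilon$ and $\bar\nu\asymp\nu+\mu\varepsilon/d$. In particular, the first condition in (5) holds.

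Choose the largest admissible $\eta$ and $\lambda=\mu\varepsilon/(10DR)$. Then $\lambda\|x_0\|_\infty\le1/10$ and $2\eta\lambda K\le1/500$, so (6) holds. Theorem 3 bounds the error by $O(J\varepsilon)$. Applying this construction with $\varepsilon/(CJ)$ in place of $\varepsilon$, for a large absolute $C$, gives error at most $\varepsilon$. In doing so we keep the original $\chi_\varepsilon$ in the formula for $B$, which only enlarges the batch. All parameters change by logarithmic factors. □

## B Lower Bounds for AdamW under μ-KŁ

Fix a regular $\varepsilon$-accurate tuning. All implicit constants below are independent of $c_0$, which is chosen last. Set

$$s=12\mu\varepsilon,\qquad\omega=\frac s{s+\nu},\qquad n=\min\{d-3,\lceil s/\nu\rceil\},\qquad k_0=\lceil1/\alpha\rceil,\qquad p_k=x_{k+1}-x_k .$$

Then $n\asymp\chi_\varepsilon$ and $n\nu\le s+\nu$. Condition (4) gives

$$\mu\eta\omega\le12c_0\alpha.\tag{17}$$

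### B.1 Building Blocks

Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(t)=\min\{1,t_+/(4\varepsilon)\}$. Thus $\varphi(t)=t-2\varepsilon$ for $t\ge4\varepsilon$.

**Lemma 5** (Admissible losses)**.** *Let $\ell$ be $L/2$-smooth, with $\ell(0)=8\varepsilon$ and $s\le\|\nabla\ell\|\le Cs$ everywhere. If $c_0$ is small in terms of $C$, then $f=\varphi\circ\ell$ satisfies Assumptions 1 and 2(b), with $f^\star=0$ and $\Delta_0=6\varepsilon$.*

*Proof.* The smoothness constant of $f$ is at most $L/2+C^2s^2/(4\varepsilon)\le L$. Since $\|\nabla\ell\|\ge s$, the function $\ell$ is unbounded below, so $f^\star=0$. Where $0\le\ell\le4\varepsilon$, we have $\|\nabla f\|\ge3\mu\ell\ge\mu f$. Where $\ell\ge4\varepsilon$ and $f\le12\varepsilon$, we have $\|\nabla f\|\ge s\ge\mu f$. □

**Lemma 6** (Constant gradients)**.** *Suppose coordinate $i$ receives the gradient $-b<0$ at steps $0,\dots,k$, with $k<K$. Then $0<p_k^i\le2\eta\frac b{b+\nu}$. If $k\ge k_0$, then also $p_k^i\ge\frac\eta4\frac b{b+\nu}$.*

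*Proof.* Let $\pi_k=1-(1-\alpha)^{k+1}$ and $q_k=\pi_kb/(\sqrt{\pi_k}\,b+\nu)$. Since $1-(1-\beta)^{k+1}\in[\pi_k/4,\pi_k]$, we have $-u_k^i\in[q_k,2q_k]$. The sequence $q_k$ is nondecreasing, so $0\le\lambda x_k^i\le2\eta\lambda Kq_k\le q_k/2$. Thus $p_k^i\in[\eta q_k/2,\,2\eta q_k]$. Finally, $\pi_k\frac b{b+\nu}\le q_k\le\frac b{b+\nu}$, and $\pi_k\ge1/2$ for $k\ge k_0$. □

We use the dimension-free Whitney extension theorem of Wells and Le Gruyer (see Azagra et al., 2017, Section 1 and Theorem 3.4). Let $E\subset\mathbb R^N$, and suppose $h:E\to\mathbb R$ and $\Gamma:E\to\mathbb R^N$ satisfy

$$\|\Gamma(x)-\Gamma(y)\|\le M\|x-y\|,\qquad|h(y)-h(x)-\langle\Gamma(x),y-x\rangle|\le M\|x-y\|^2$$

for all $x,y\in E$. Then $h$ has an $O(M)$-smooth extension to $\mathbb R^N$ whose gradient equals $\Gamma$ on $E$. The implicit constant is absolute.

**Lemma 7** (Realizing a trajectory)**.** *For every $A\ge1$ there is $c(A)>0$ such that the following holds with $L'=c(A)L$, provided $c_0$ is small in terms of $A$. Let `AdamW` generate $x_0,\dots,x_K\in\mathbb R^{d-1}$ from prescribed vectors $g_0,\dots,g_K$ with $2s\le\|g_k\|\le3s$. Suppose there are a unit vector $e$ and numbers $\ell_k\ge4\varepsilon$, with $\ell_0=8\varepsilon$, such that for all $k<K$:*

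1. *$0<\|p_k\|\le A\langle e,p_k\rangle$;*
2. *$\|g_{k+1}-g_k\|\le L'\|p_k\|$;*
3. *$|\ell_{k+1}-\ell_k|\le3s\|p_k\|$ and $|\ell_{k+1}-\ell_k-\langle g_k,p_k\rangle|\le L'\|p_k\|^2$.*

*Then the tuning is not $\varepsilon$-accurate.*

*Proof.* Rescale arguments and values so that $s=L'=1$. Below, $C$ denotes constants depending only on $A$. Let $Y=\{x_0,\dots,x_K\}$.

*Interpolation.* By condition 1, the path between $x_j$ and $x_k$ has length at most $A\|x_k-x_j\|$. Summing conditions 2 and 3 along this path shows that the data $(\ell_k,g_k)$ satisfy the Whitney conditions on $Y$ with $M=2A^2$.

Let $\bar\ell$ be the piecewise linear interpolant of the points $(\langle e,x_k\rangle,\ell_k)$, extended by constants. It is $3A$-Lipschitz. The function $b(x)=\int_0^1\bar\ell(\langle e,x\rangle+t)\,dt$ is then $3A$-Lipschitz and $6A$-smooth, and $|b(x_k)-\ell_k|\le3A$.

Prescribe $(\ell_k,g_k)$ on $Y$, and $(b,\nabla b)$ at all points at distance at least $1$ from $Y$. Pairs with one point in each set are at least $1$ apart, so the preceding bounds give the Whitney conditions for them too. We obtain a $C$-smooth extension $h$ with $\|\nabla h\|\le C$ everywhere.

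*Removing critical points.* By smoothness, $\|\nabla h\|\ge3/2$ within some distance $\rho=\rho(A)>0$ of $Y$. The extension theorem also gives a $C$-smooth function $\kappa$ with $(\kappa,\nabla\kappa)=(1,0)$ on $Y$ and $(\kappa,\nabla\kappa)=(0,0)$ at distance at least $\rho$ from $Y$. Both $|\kappa|$ and $\|\nabla\kappa\|$ are at most $C$. Choose $\delta=\delta(A)>0$ with $\delta\|\nabla\kappa\|\le1/2$, and define on $\mathbb R^{d-1}\times\mathbb R$

$$\ell(x,z)=h(x)+z-\delta\,\kappa(x)\sin(z/\delta).$$

If $x$ is within $\rho$ of $Y$, then $\|\nabla_x\ell\|\ge1$. Otherwise $\partial_z\ell=1$. Moreover, $\ell(x_k,0)=\ell_k$ and $\nabla\ell(x_k,0)=(g_k,0)$.

In the original units, $\ell$ is $CL'$-smooth and $s\le\|\nabla\ell\|\le Cs$. For small $c(A)$, Lemma 5 applies. Since $\varphi'(\ell_k)=1$, `AdamW` with exact gradients of $\varphi\circ\ell$ visits the points $(x_k,0)$. Its final error is $\varphi(\ell_K)\ge2\varepsilon$. □

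### B.2 Proof of Theorem 2

**Step 1: the distance to be traveled.** Apply Lemma 5 to $\ell=8\varepsilon-sx^1$, with exact gradients. Then $|u_k^1|\le\min\{2,s/\nu\}\le3\omega$, so $|x_K^1|\le3\eta\omega K$. Accuracy requires $sx_K^1\ge4\varepsilon$. Using (17) with $c_0$ small, we get

$$\mu\eta\omega K\ge1/9,\qquad K\ge120k_0.\tag{18}$$

**Step 2: the learning rate.** Prescribe the constant gradient

$$g=-\big(2s,\;2s,\;\tfrac sn\mathbf 1_n,\;0,\dots,0\big).$$

By Lemma 6, condition 1 holds with $A=\sqrt3$ and $e$ proportional to $(1,1,\mathbf 1_n/\sqrt n,0,\dots,0)$. Condition 2 is trivial. Since $s/(s+n\nu)\in[\omega/2,\omega]$, the same lemma gives

$$|\langle g,p_k\rangle|\le18s\eta\omega\quad\text{for all }k,\qquad\|p_k\|^2\ge n(\eta\omega/8)^2\quad\text{for }k\ge k_0 .$$

Set $\ell_{k+1}=\ell_k+\langle g,p_k\rangle$ for $k<k_0$, and $\ell_{k+1}=\ell_k$ afterwards. By (17), the total decrease is $O(c_0\varepsilon)$, so $\ell_k\ge4\varepsilon$.

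If $L'n\eta\omega\ge18\cdot64\,s$, then condition 3 holds, and Lemma 7 contradicts accuracy. Hence

$$\eta\omega\lesssim\frac s{Ln}.\tag{19}$$

This is the claimed bound on $\eta$, because $(s+\nu)/n\asymp\nu+\mu\varepsilon/d$. Together with (18), it gives $K\gtrsim\chi_\varepsilon K_\circ$.

**Step 3: the cost of long memory.** We now rotate the large part of the gradient, so that momentum averages it away. The other $n$ coordinates move far enough at each step to make this rotation compatible with smoothness.

Choose small absolute constants $c_1$, $c_2$ and $c_0$, in this order. Suppose for contradiction that $K\le c_2\sqrt nL/(\alpha\mu s)$, and define $a>0$ by $a^2=c_1/(\mu\eta\omega K)$. Then

$$a\le3\sqrt{c_1},\qquad a^2\ge\frac1{\alpha K},\qquad\eta\omega a^2\ge\frac{c_1}{c_2}\frac{\alpha s}{L\sqrt n},\qquad a^2\ge\alpha.\tag{20}$$

The first bound uses (18), the second uses (17), and the third uses the assumption on $K$. The fourth follows from the third and (19).

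Let $\Omega=\alpha/a\le a$. Identifying the first two coordinates with $\mathbb C$, prescribe

$$g_k^1+\mathrm ig_k^2=-2s(1+\mathrm i)\,e^{\mathrm i\Omega(k-k_0)_+}.$$

Give the next $n$ coordinates the constant gradient $-b$, where $b=\omega a\nu$ if $\nu>0$ and $b=sa^2/n$ if $\nu=0$. All other coordinates receive zero. For both choices of $b$,

$$nb\le s,\qquad\frac b{b+\nu}\ge\frac{\omega a}2,\qquad\frac{nb^2}{b+\nu}\le s\omega a^2.\tag{21}$$

In particular, $2s\le\|g_k\|\le3s$.

*The rotating coordinates.* Fix $i\in\{1,2\}$, drop this index, and let $k\ge k_0$. Over any interval of integers, a unit sinusoid of frequency $\Omega$ or $2\Omega$ sums to $O(1/\Omega)$. Also $g_k^2=4s^2\big(1\mp\sin(2\Omega(k-k_0))\big)$, where $g_k^2$ now denotes the square. Summation by parts gives

$$m_k=(1-\alpha)^{k-k_0}m_{k_0}+O(sa),\qquad v_k=4s^2\big(1-(1-\beta)^{k+1}\big)+O(s^2a),$$

with $m_{k_0}\in[-2s,0]$. For small $c_1$, the denominator $r_k=\sqrt{v_k}+\nu$ therefore satisfies $r_k\asymp s+\nu$ and $|r_{k+1}-r_k|\lesssim\alpha s$.

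It follows that $u_k\le O(\omega a)$ for $k\ge k_0$, and that

$$\sum_{k<K}|u_k|\lesssim\omega(1/\alpha+aK)\lesssim\omega aK .$$

Since $\eta\lambda K\le1/4$, the sequence $w_k=\lambda x_k$ has magnitude and total variation $O(\omega a)$. Consequently $p_k^i\ge-O(\eta\omega a)$.

*Conditions 1 and 2.* For $k\le k_0$, all entries of $p_k$ are nonnegative. For $k\ge k_0$, Lemma 6 and (21) show that the block of $n$ equal positive entries has norm $\gtrsim\eta\omega a\sqrt n$. Hence condition 1 holds with an absolute $A$, for $e$ proportional to $(c,c,\mathbf 1_n/\sqrt n,0,\dots,0)$ with a small absolute $c$.

The gradient is constant up to step $k_0$. For $k\ge k_0$, (20) gives

$$\frac{\|g_{k+1}-g_k\|}{\|p_k\|}\lesssim\frac{s\alpha}{\eta\omega a^2\sqrt n}\le\frac{c_2}{c_1}L .$$

So condition 2 holds for small $c_2$.

*Function values.* Set $\ell_{k+1}=\ell_k+\langle g_k,p_k\rangle$, so that condition 3 holds. It remains to show that $\ell_k\ge4\varepsilon$.

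By Lemma 6, (20) and (21), the $n$ constant coordinates and the steps $k\le k_0$ together decrease $\ell$ by $O(s\eta\omega a^2K)$. After step $k_0$, a rotating coordinate decreases it by $\eta\sum_lg_l(u_l+w_l)$. We have

$$2\alpha g_lm_l=m_l^2-(1-\alpha)^2m_{l-1}^2+\alpha^2g_l^2,\qquad\frac1{r_l}-\frac{(1-\alpha)^2}{r_{l+1}}\lesssim\frac\alpha{s+\nu}.$$

Divide the identity by $2\alpha r_l$ and sum. For every $k<K$, using (20),

$$\sum_{k_0<l\le k}g_lu_l\lesssim\frac1{s+\nu}\Big(\frac{s^2}\alpha+\sum_{k_0<l\le k}m_l^2+\alpha s^2K\Big)\lesssim s\omega\Big(\frac1\alpha+a^2K+\alpha K\Big)\lesssim s\omega a^2K .$$

Summation by parts also gives

$$\Big|\sum_{k_0<l\le k}g_lw_l\Big|\lesssim\frac s\Omega\,\omega a=\frac{s\omega a^2}\alpha\le s\omega a^2K .$$

Thus $\ell_0-\ell_k\lesssim s\eta\omega a^2K=12c_1\varepsilon$ for all $k\le K$. For small $c_1$ we get $\ell_k\ge4\varepsilon$, and Lemma 7 contradicts accuracy. Hence $K\gtrsim\sqrt{\chi_\varepsilon}\,K_\circ/\alpha$.

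**Step 4: the batch size.** Let $\nu\le\mu\varepsilon$, and set

$$b=\frac{40s}n\ge\nu,\qquad\tau=\Big\lceil\frac2\beta\log\frac{3200}\beta\Big\rceil,\qquad H=400\,b\tau .$$

Apply Lemma 5 to $\ell=8\varepsilon-sx^1+b\sum_{i=3}^{n+2}x^i$.

In coordinates $3,\dots,n+2$, a single sample returns $-b+BH\zeta$, where $\zeta$ is Bernoulli with mean $b(1+\varphi'(\ell(x)))/(BH)$. The other coordinates are exact. This oracle is unbiased and has variance at most $2nbBH=80sBH$. Suppose that $80sBH\le\sigma_\star^2$. The average of $B$ independent samples then satisfies Assumption 3.

In each noisy coordinate the minibatch gradient is $-b+H\zeta_k$, where $\zeta_k$ is a nonnegative integer with $\mathbb E\zeta_k\le2b/H$. Let $\Xi_k=H\sum_{j=0}^k(1-\beta)^{j/2}\zeta_{k-j}$. A union bound over $j<\tau$ and Markov's inequality for the remaining terms give

$$\mathbb P(\Xi_k>b/4)\le\frac{2b\tau}H+\frac{16}\beta e^{-\beta\tau/2}\le\frac1{100}.$$

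If $k\ge k_0$ and $\Xi_k\le b/4$, then $m_k^i\le-b/2+\Xi_k\le-b/4$ and $\sqrt{v_k^i}+\nu\le9b/4$. In that case $-u_k^i\ge1/9$. Since $|u_k^i|\le2$ always, we get $\mathbb E[-u_k^i]\ge0.09$ for $k\ge k_0$.

Now $x_K=-\eta\sum_{k<K}(1-\eta\lambda)^{K-1-k}u_k$, and the weights lie in $[3/4,1]$. By (18), each noisy coordinate satisfies

$$\mathbb Ex_K^i\ge\eta\big(0.0675(K-k_0)-2k_0\big)\ge\eta K/20 .$$

Also $x_K^1\le2\eta K$. Therefore $\mathbb E\ell(x_K)\ge8\varepsilon-2s\eta K+40s\eta K/20=8\varepsilon$. Jensen's inequality gives $\mathbb EF(x_K)\ge\varphi(8\varepsilon)=6\varepsilon$, contradicting accuracy. Hence

$$B>\frac{\sigma_\star^2}{80sH}\asymp\frac{\alpha\chi_\varepsilon B_\circ}{\log(2/\alpha)} .$$

Multiplying by the bounds on $K$ from Steps 2 and 3 gives the bound on $T=KB$. □
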